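\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Sharp noise thresholds for support recovery in diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alieva, Iyer, Novikov and Ryzhik showed that a diffusion model with a fixed relative score error still reaches the data manifold, provided the sampler injects noise at a constant intensity $\gamma-1>0$. We determine exactly how much noise is needed. In continuous time, a nonincreasing intensity recovers the support of every compactly supported distribution, under every relative error below one, if and only if $\int_0^T(\gamma_t-1)(T-t)^{-1}|\log(T-t)|\,dt=\infty$. For geometric time steps with ratio $\alpha$, the necessary and sufficient condition is $\sum q_n\log(2+1/q_n)=\infty$, where $q_n=\alpha^{-n}(\gamma_n-1)$. Thus the discrete algorithm needs exponentially less noise than the equation it approximates. Below either threshold, recovery fails on a $C^2$ hypersurface under an arbitrarily small relative error. For $C^\infty$ manifolds the thresholds are lower, and we find their critical exponents. The proofs combine a smoothed distance function with a packing argument for inexact gradient curves.
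\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Main results}

A diffusion model turns noise into data by following a learned score, and its user may choose how much fresh noise to inject along the way. Alieva, Iyer, Novikov and Ryzhik~\cite{AINR} proved that noise of constant intensity brings the sampler to the data manifold even when the score error and the time steps are large. Here we let the intensity vanish, and locate the exact point at which support recovery breaks down.

Let $\rho_0$ be a probability distribution on $\R^d$ with compact support $\cM$, and fix $T>0$. Let $\rho_\tau$ be the convolution of $\rho_0$ with $\mathcal N(0,2\tau I)$, and let $s_\tau=\nabla\log\rho_\tau$ be its score. We call a measurable field $\hat s$ \emph{$\delta$-accurate} if it satisfies the error assumption of~\cite{AINR}:
\begin{equation}\label{e:error}
|\hat s_\tau(x)-s_\tau(x)|\le\delta|s_\tau(x)|,\qquad x\in\R^d,\quad 0<\tau\le T.
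\end{equation}
Given a schedule $\gamma_t\ge1$, the sampler is
\begin{equation}\label{e:sde}
d\hat X_t=\gamma_t\hat s_{T-t}(\hat X_t)\,dt+\sqrt{2(\gamma_t-1)}\,dB_t,\qquad 0\le t<T.
\end{equation}
If $\hat s=s$ and $\hat X_0\sim\rho_T$, the Fokker--Planck equation gives $\hat X_t\sim\rho_{T-t}$ for every schedule. The choice $\gamma=2$ is the usual reverse diffusion, and $\gamma=1$ is the probability flow ODE.

We call $\rho_0$ a \emph{$C^k$ manifold distribution} if $\cM$ is a closed $C^k$ submanifold of dimension $m<d$, on which $\rho_0$ has a density bounded above and away from zero. This is the setting of~\cite{AINR}, with $k=2$ in continuous time and $k=\infty$ in discrete time. We say that \emph{recovery fails} for $\rho_0$ if, for every $\delta>0$, there is a $\delta$-accurate score, smooth in $x$, for which the sampler started from the exact law $\rho_T$ satisfies $\liminf\dist(\hat X,\cM)\ge1/2$ with positive probability.

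Informally, we prove the following.
\begin{enumerate}
\item In continuous time, an intensity $\gamma_t-1\approx|\log(T-t)|^{-p}$ recovers every compact support exactly when $p\le2$.
\item With geometric steps of ratio $\alpha$, an intensity $\gamma_n-1\approx\alpha^nn^{-p}$ does so exactly when $p\le1$.
\item For $C^\infty$ manifolds, these critical exponents become $3$ and $2$.
\end{enumerate}

\subsubsection{Support recovery in continuous time}

\begin{theorem}\label{t:cont}
Let $\gamma\colon[0,T)\to[1,\infty)$ be nonincreasing, and set
\[
\mathcal I=\int_0^T\frac{\gamma_t-1}{T-t}\,\log\frac{T}{T-t}\,dt.
\]
\begin{enumerate}
\item Suppose $\mathcal I=\infty$. Let $\rho_0$ be any compactly supported distribution, and let $\hat s$ be $\delta$-accurate with $\delta<1$. Then every solution of~\eqref{e:sde}, with any initial law, satisfies $\dist(\hat X_t,\cM)\to0$ almost surely as $t\to T$. If $\rho_0$ is a $C^2$ manifold distribution, then for every $\mu\in(0,1]$ with $\mu<(1-\delta)\inf\gamma$, almost surely
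\begin{equation}\label{e:contRate}
\dist(\hat X_t,\cM)^2=O\bigl((T-t)^{\mu}\log|\log(T-t)|\bigr).
\end{equation}
\item Suppose $\mathcal I<\infty$. Then recovery fails for the uniform distribution on some closed $C^2$ hypersurface in $\R^{d_0}$. Here $d_0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~1.1 of~\cite{AINR} treats $C^2$ manifold distributions with constant $\gamma\ge2$ and $\delta<1-1/\gamma$. It bounds the squared distance by a multiple of $(T-t)|\log(T-t)|$. Under those hypotheses $\mu=1$ is allowed in~\eqref{e:contRate}, so Theorem~\ref{t:cont} also sharpens that rate.
\end{remark}

\subsubsection{Support recovery in discrete time}

Fix $\alpha\in(0,1)$ and put $\tau_n=T\alpha^n$. For numbers $\gamma_n\ge1$, the Euler--Maruyama scheme at the times $T-\tau_n$ is
\begin{equation}\label{e:em}
\hat X_{n+1}=\hat X_n+2h_n\tau_n\hat s_{\tau_n}(\hat X_n)+\eta_n\xi_{n+1},\qquad
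h_n=\frac{\gamma_n(1-\alpha)}2,\quad \eta_n^2=2(\gamma_n-1)(1-\alpha)\tau_n,
\end{equation}
where the $\xi_n$ are independent standard Gaussian vectors. We keep the step size condition of~\cite{AINR},
\begin{equation}\label{e:stable}
\tilde\beta=\sup_n\bigl(|1-h_n|+\delta h_n\bigr)<1,
\end{equation}
which holds automatically if $\delta<1$ and $\gamma_n\le2$. Set
\[
q_n=\alpha^{-n}(\gamma_n-1),\qquad \Lambda(q)=q\log(2+1/q),\qquad\Lambda(0)=0.
\]
No monotonicity of the schedule is needed in this setting.

\begin{theorem}\label{t:disc}
Consider the scheme~\eqref{e:em}.
\begin{enumerate}
\item Suppose $\sum\Lambda(q_n)=\infty$. Let $\rho_0$ be any compactly supported distribution, let $\hat s$ be $\delta$-accurate, and assume~\eqref{e:stable}. Then $\dist(\hat X_n,\cM)\to0$ almost surely, from every initial point. If $\rho_0$ is a $C^2$ manifold distribution, then almost surely
\begin{equation}\label{e:discRate}
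\limsup_{n\to\infty}\dist(\hat X_n,\cM)^{1/n}\le\max\{\tilde\beta,\sqrt\alpha\}.
\end{equation}
\item Suppose $\sum\Lambda(q_n)<\infty$. Then recovery fails for the uniform distribution on some closed $C^2$ hypersurface in $\R^{d_0}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~3.1 of~\cite{AINR} uses noise of size $\eta_n\asymp\alpha^{n/2}$ and a $C^\infty$ manifold. It gives~\eqref{e:discRate} with $\alpha^{1/4}$ in place of $\sqrt\alpha$. By Theorem~\ref{t:disc}, noise of size $\alpha^n/(\sqrt n\log n)$ is enough, while $\alpha^n/(\sqrt n\log^{1+\eps}n)$ is not.
\end{remark}

The following picture lies behind both thresholds. Away from $\cM$, the score can be small only near the cut-locus, in a layer whose width is of order $\tau$. A relative error can hold the sampler in this layer only if the true score along the layer is large enough to pay for cancelling the noise. But then the sampler slides downhill, and it has a finite height to lose. The integral and the series measure the total height lost. Their logarithms come from the largest Gaussian fluctuations.

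\subsubsection{Smooth manifolds and the noiseless scheme}

Smoothness limits how long such a slide can last.

\begin{theorem}\label{t:smooth}
Let $p\ge0$, and consider either
\[
\text{\eqref{e:sde} with }\gamma_t=1+\Bigl(1+\log\frac T{T-t}\Bigr)^{-p},
\qquad\text{or}\qquad
\text{\eqref{e:em} with }\gamma_n=1+\alpha^n(1+n)^{-p}.
\]
Put $p_*=3$ in the first case and $p_*=2$ in the second. If $p<p_*$, then~\eqref{e:contRate}, respectively~\eqref{e:discRate}, holds almost surely for every $C^\infty$ manifold distribution, every $\delta$-accurate score with $\delta<1$, and every initial law. If $p>p_*$, then recovery fails for the uniform distribution on some closed $C^\infty$ plane curve.
\end{theorem}

We do not settle the case $p=p_*$. Our last result shows that a random initial point can replace the noise altogether, under a one-sided condition on the derivative of the learned score. Let $\zeta_\tau(x)=x+2\tau s_\tau(x)$ and $\hat\zeta_\tau(x)=x+2\tau\hat s_\tau(x)$ be the true and learned denoisers.

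\begin{theorem}\label{t:noiseless}
Let $\gamma_n\equiv1$, let $\rho_0$ have compact support, and let $\hat s$ be $\delta$-accurate with $\delta<1$. Suppose that, for some $\vartheta>0$, each map $\hat\zeta_{\tau_n}-\vartheta\zeta_{\tau_n}$ is $C^1$ and monotone. (This holds for the exact score.) Then $\limsup\dist(\hat X_n,\cM)^{1/n}\le\tilde\beta<1$ for Lebesgue almost every $\hat X_0$.
\end{theorem}

\subsection{Literature overview}

\subsubsection{Diffusion models with singular data}

Samplers with an adjustable amount of noise are standard in practice~\cite{SME,KAAL}. Pidstrigach~\cite{Pid} proved support recovery for score errors that a change of measure can remove, and De Bortoli~\cite{DB} obtained Wasserstein bounds for small errors. Liu and Zuazua~\cite{LZ} proved concentration on the support for the exact score, and studied the continuous noiseless flow from almost every initial point. Liao~\cite{Liao} treated finitely supported data with constant noise and singular absolute errors. These works do not give a threshold for vanishing noise.

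\subsubsection{Comparison to closely related work}

The closest work is~\cite{AINR}, from which we take the error model, the time grid and the idea of building a Lyapunov function from $\rho_\tau$. Our Lyapunov function is the smoothed squared distance, which Permenter and Yuan~\cite{PY} used to view denoising as gradient descent with a relative error. A related log-partition function appears in~\cite{Liao}. Zhao, Shi, Chen and Ni~\cite{ZSCN} bound the distance to the support by Gaussian integration by parts, and express the Jacobian of an exact step through the posterior covariance. We use the first device in~\eqref{e:stein} and the second in Section~\ref{s:noiseless}.

It is classical that noise drives a process away from saddles~\cite{Pem}. Ashiq et al.~\cite{Ash} use this mechanism to explain why deterministic samplers linger between the modes of a Gaussian mixture. The new points here are the necessary and sufficient conditions, and the lower bounds on dissipation that produce their logarithms (Lemmas~\ref{l:forced}, \ref{l:discForced} and~\ref{l:persist}).

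Our counterexample adapts Haj{\l}asz's construction~\cite{Haj} of Whitney's example from Assouad's embedding. Lemma~\ref{l:sard} is a quantitative relative of the Sard theorems in~\cite{Rif,BDD}, and rests on a theorem of Yomdin~\cite{Yom}.

\subsection*{Plan of this paper}

Section~\ref{s:cont} states four lemmas and deduces Theorem~\ref{t:cont} from them. Section~\ref{s:disc} proves Theorems~\ref{t:disc} and~\ref{t:noiseless}, and Section~\ref{s:smooth} proves Theorem~\ref{t:smooth}. The four lemmas are proved in Sections~\ref{s:lyap}--\ref{s:trap}. The letters $c,C$ denote positive constants independent of time. In proving recovery we condition on the initial point, and so take it to be deterministic.

\section{Support recovery in continuous time}\label{s:cont}

\subsection{The ingredients}

For $0<\tau\le T$ and $x\in\R^d$, define a function and a probability measure by
\[
f_\tau(x)=-4\tau\log\int e^{-|x-y|^2/4\tau}\rho_0(dy),\qquad
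\pi_{\tau,x}(dy)=e^{(f_\tau(x)-|x-y|^2)/4\tau}\rho_0(dy).
\]
The mean of $\pi_{\tau,x}$ is $\zeta_\tau(x)$. Let $\Sigma_\tau(x)$ be its covariance matrix, and set
\[
v_\tau=x-\zeta_\tau=-2\tau s_\tau,\qquad \hat v_\tau=-2\tau\hat s_\tau,\qquad
W_\tau=\tr\Sigma_\tau,\qquad H_\tau=4\tau\,\mathrm{KL}(\pi_{\tau,x}\,|\,\rho_0)\ge0.
\]
Then~\eqref{e:error} reads $|\hat v-v|\le\delta|v|$. Let $\ell\ge1$ bound the diameter of $\cM$.

\begin{lemma}\label{l:lyap}
With $f,v,\Sigma,W,H$ evaluated at $(\tau,x)$, the following hold.
\begin{enumerate}
\item[(a)] $f=|v|^2+W+H$, \ $\nabla f=2v$, \ $\nabla v=I-\Sigma/2\tau$, \ and $\tau\partial_\tau f=H$.
\item[(b)] $\dist(x,\cM)^2\le|v|^2+W\le f$, and $H\to0$ locally uniformly as $\tau\to0$. For a $C^2$ manifold distribution, $f\le\dist(x,\cM)^2+C\tau|\log\tau|$ for bounded $x$ and small $\tau$.
\item[(c)] $|\nabla\Sigma|\le C/\tau$ and $|\tau\partial_\tau v|\le C(1+\dist(x,\cM))/\tau$. In particular,
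\begin{equation}\label{e:taylor}
v_\tau(x+w)=v+w-\frac{\Sigma w}{2\tau}+O\Bigl(\frac{|w|^2}{\tau^2}\Bigr),\qquad
\Sigma_\tau(x+w)=\Sigma+O\Bigl(\frac{|w|}\tau\Bigr).
\end{equation}
\item[(d)] For all $\tau'$ and $w$, with $w\ne0$ in the second line,
\begin{align}
f_{\tau'}(x+w)&\le f+2v\cdot w+|w|^2+(\tau'/\tau-1)H,\label{e:two}\\
f_\tau(x+w)&\le f+2v\cdot w+|w|^2-\frac{w\cdot\Sigma w}{\ell|w|}+4\tau\log2.\label{e:gain}
\end{align}
\item[(e)] For a $C^2$ manifold distribution and $x$ in a small fixed tube around $\cM$, we have $|\zeta_\tau(x)-x^*|\le C\sqrt\tau$, where $x^*$ is the nearest point of $\cM$.
\end{enumerate}
\end{lemma}

Use the time $u=\log(T/(T-t))$, so that $\tau=T-t=Te^{-u}$. Write $X_u=\hat X_t$ and $\kappa(u)=\gamma_t-1$. Then $\mathcal I=\int_0^\infty u\kappa(u)\,du$ and, with a new Brownian motion,
\[
dX=-\tfrac\gamma2\hat v\,du+dN,\qquad dN=\sqrt{2\kappa\tau}\,dB.
\]
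Let $F_u=f_\tau(X_u)$, and let $v_u,W_u,H_u$ be the corresponding values along the path. It\^o's formula and Lemma~\ref{l:lyap}(a) give
\begin{equation}\label{e:ito}
dF=-D\,du+2d\kappa\tau\,du+dM,\qquad dM=2v\cdot dN,
\end{equation}
where the \emph{dissipation} is
\begin{equation}\label{e:D}
D=H+\gamma\,v\cdot\hat v+\kappa W\ge H+(1-\delta)|v|^2+\kappa W.
\end{equation}
The process $F_u+\int_0^uD+2d\int_u^\infty\kappa\tau$ is a nonnegative local martingale, so it converges. Hence, almost surely, $F_u$ has a finite limit $F_\infty$ and
\begin{equation}\label{e:Gsum}
\sum_nG_n<\infty,\qquad\text{where }G_n=\int_n^{n+1}D_u\,du.
\end{equation}
Recovery will follow from $F_\infty=0$. On the event $F_\infty>0$, the bound~\eqref{e:D} gives a dissipation of order $\kappa$. The main lemma improves this to order $u\kappa$.

\begin{lemma}\label{l:forced}
Suppose $u\kappa(u)\to0$. Fix $p<3$, and let $J$ be the set of $n\ge1$ with $\kappa(n)\ge(1+n)^{-p}$ and $\kappa(n+1)\ge\kappa(n)/2$. Almost surely on $\{F_\infty>0\}$, there is $c>0$ such that
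\[
G_n+G_{n+1}\ge c\,n\kappa(n)\qquad\text{for all large }n\in J.
\]
\end{lemma}

For the converse we need curves along which the exact drift descends slowly. A \emph{ridge with speed $b$} is a $C^1$ curve $\chi(r)$, together with a $C^1$ function $b(r)>0$, both defined for large $r$, with the following properties. First, $\dist(\chi(r),\cM)\ge3/4$. Second, as $r\to\infty$,
\begin{equation}\label{e:ridge}
b\to0,\qquad b'=o(b),\qquad|\chi'|=(1+o(1))b,\qquad v_\tau(\chi(r))=-\chi'(\bar r)+o(b(r)),
\end{equation}
uniformly for $\tau\le Te^{-2r}$ and $|\bar r-r|\le1$. Note that $b$ decays more slowly than any exponential.

\begin{lemma}\label{l:ridge}
\begin{enumerate}
\item For every nonnegative sequence $(\beta_j)\in\ell^2$, there is a closed $C^2$ hypersurface in $\R^{d_0}$ whose uniform distribution has a ridge with $\beta_{\lfloor r\rfloor}=o(b(r))$.
\item For every $\eps>0$, there is a closed $C^\infty$ plane curve whose uniform distribution has a ridge with $r^{-1-\eps}=o(b(r))$.
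\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:trap}
Suppose $\rho_0$ has a ridge with speed $b$, and put $h=(1-\alpha)/2$.
\begin{enumerate}
\item If $u\kappa(u-1)=o(b(u/2)^2)$, then recovery fails for~\eqref{e:sde}.
\item If $\sum q_n<\infty$ and $\Lambda(q_n)=o(b(hn+h)^2)$, then recovery fails for~\eqref{e:em}.
\end{enumerate}
\end{lemma}

We also recall the exponential martingale inequality. For a continuous local martingale $Y$ with $Y_0=0$, and $a,a'>0$,
\begin{equation}\label{e:exp}
\P\bigl(|Y_u|>a+a'\langle Y\rangle_u\text{ for some }u\bigr)\le2e^{-2aa'}.
\end{equation}

\subsection{Proof of Theorem~\ref{t:cont}}

\begin{proof}[Proof of the first assertion]
If $\int\kappa=\infty$, then $D\ge c\kappa F$ and~\eqref{e:Gsum} force $F_\infty=0$. Otherwise monotonicity gives $u\kappa(u)\to0$, and we apply Lemma~\ref{l:forced} with $p=5/2$. We have $\sum n\kappa(n)=\infty$, while
\[
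\sum_{n\notin J}n\kappa(n)\le\sum_{n\ge1} n^{-3/2}+2\sum_{n\ge1} n\bigl(\kappa(n)-\kappa(n+1)\bigr)\le C+2\sum_{n\ge1}\kappa(n)<\infty.
\]
So $F_\infty>0$ would contradict~\eqref{e:Gsum}. In both cases $\dist(X_u,\cM)\to0$, by Lemma~\ref{l:lyap}(b).

For the rate, choose $\varphi\in C^2(\R^d)$ equal to $\dist(\cdot,\cM)^2$ in a small tube, and put $R_u=e^{\mu u}\varphi(X_u)$. After a finite random time $u_1$ the path stays in the tube. There Lemma~\ref{l:lyap}(e) gives $(x-x^*)\cdot\hat v\ge(1-\delta)\varphi-C\sqrt{\tau\varphi}$. Since $e^{\mu u}\tau\le T$ and $\mu<(1-\delta)\inf\gamma$, for $u\ge u_1$ we get
\[
dR\le(C-2cR)\,du+dM',\qquad d\langle M'\rangle\le CR\,du,
\]
where $M'$ is the local martingale part of $R$. Apply~\eqref{e:exp} to $Y_u=\int_0^ue^{cr}dM'_r$, with $a=\eps^{-1}e^{cn}\log n$ and $a'=\eps e^{-cn}$ for a small $\eps$. By the Borel--Cantelli lemma, for large $n$ and $u\in[n-1,n]$,
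\[
Y_u\le\eps^{-1}e^{cn}\log n+c\int_{u_1}^ue^{cr}R_r\,dr+O(1).
\]
The negative drift of $e^{cu}R_u$ cancels the integral. Thus $R_u=O(\log u)$, which is~\eqref{e:contRate}.
\end{proof}

\begin{proof}[Proof of the second assertion]
If $\mathcal I<\infty$, the numbers $\beta_j^2=(2j+2)\kappa(2j-1)$, $j\ge1$, are summable. They dominate $u\kappa(u-1)$ for $j\le u/2<j+1$. Apply the first parts of Lemmas~\ref{l:ridge} and~\ref{l:trap}.
\end{proof}

\section{Convergence of the discrete algorithm}\label{s:disc}

\subsection{Dissipation in one step}

Write $F_n,v_n,\hat v_n,\Sigma_n,W_n,H_n$ for the values of $f,v,\hat v,\Sigma,W,H$ at $(\tau_n,\hat X_n)$. The scheme is $\hat X_{n+1}=Y_n+\eta_n\xi_{n+1}$, with $Y_n=\hat X_n-h_n\hat v_n$. Condition~\eqref{e:stable} implies $\delta<1$, $(1-\alpha)/2\le h_n<2$, $\eta_n\le C\alpha^{n/2}$ and $|v_n-h_n\hat v_n|\le\tilde\beta|v_n|$. In discrete time we define the dissipation by
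\begin{equation}\label{e:G}
G_n=F_n-f_{\tau_{n+1}}(Y_n)\ge(1-\tilde\beta^2)|v_n|^2+(1-\alpha)H_n,
\end{equation}
where the inequality is~\eqref{e:two}. By Lemma~\ref{l:lyap}(a), $\sqrt{f_\tau}$ is $1$-Lipschitz, so
\[
\bigl|\sqrt{F_{n+1}}-\sqrt{F_n-G_n}\bigr|\le\eta_n|\xi_{n+1}|.
\]
Therefore $\E\sup_nF_n<\infty$, and $F_{n+1}=F_n-G_n+O(\alpha^{n/3})$ almost surely. It follows that, almost surely,
\begin{equation}\label{e:tail}
\sum_n G_n<\infty,\qquad F_n=F_\infty+\sum_{j\ge n}G_j+O(\alpha^{n/3}),\qquad v_n\to0,\qquad W_n\to F_\infty.
\end{equation}
Let $\E_n$ denote expectation given $\xi_1,\dots,\xi_n$. Set $a_n=\eta_n/2\tau_{n+1}$, so that $a_n^2$ is a fixed multiple of $q_n$.

\begin{lemma}\label{l:discForced}
Let $\theta\in(1/2,1]$. Suppose that $q_n\to0$, that $\sum\Lambda(q_n)^\theta=\infty$, and that $\sum G_n^\theta<\infty$ almost surely. Then $F_\infty=0$ almost surely.
\end{lemma}

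\begin{proof}
The indices with $a_n<1/n$ contribute a finite amount to $\sum\Lambda(q_n)^\theta$. Let $J$ be the set of the other indices. Let $\bar v$ and $\bar\Sigma$ be the values of $v$ and $\Sigma$ at $(\tau_{n+1},Y_n)$. Let $\lambda_n$ be the top eigenvalue of $\bar\Sigma$, with unit eigenvector $\nu$. Abbreviate $a=a_n$ and $\xi=\xi_{n+1}$. By~\eqref{e:taylor},
\begin{equation}\label{e:step}
v_{n+1}=\bar v+2a\tau_{n+1}\xi-a\bar\Sigma\xi+O(a^2|\xi|^2),\qquad\Sigma_{n+1}=\bar\Sigma+O(a|\xi|).
\end{equation}
Fix $\lambda>0$. We claim that, for all large $n\in J$,
\begin{equation}\label{e:claim}
\E_n\min\{1,G_{n+1}^\theta\}\ge c\Lambda(q_n)^\theta\qquad\text{on }\{\lambda_n\ge\lambda\}.
\end{equation}
Put $L=\frac12\sqrt{\log(1/a)}$ and $\eps=(1-\delta)\lambda/8$. Then $L\to\infty$, $aL\to0$ and $(aL)^2\asymp\Lambda(q_n)$.

\emph{Case 1: $|\bar v|\ge\eps aL$.} If $|\xi|\le1$, then $|v_{n+1}|\ge\eps aL/2$, and~\eqref{e:G} gives $G_{n+1}\ge c(aL)^2$. This proves~\eqref{e:claim}.

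\emph{Case 2: $|\bar v|<\eps aL$.} Consider the event $|\xi-L\nu|\le1$, whose conditional probability is at least $ce^{-L^2}=ca^{1/4}$. On this event~\eqref{e:step} gives $|v_{n+1}+aL\lambda_n\nu|\le2\eps aL$, and hence
\[
|\hat v_{n+1}+aL\lambda_n\nu|\le aL(\delta\lambda_n+4\eps).
\]
The next step $w=-h_{n+1}\hat v_{n+1}$ therefore satisfies $w\cdot\nu\ge caL$ and $|w|\le CaL$. Consequently
\[
w\cdot\Sigma_{n+1}w\ge\lambda(w\cdot\nu)^2-CaL|w|^2\ge c|w|^2.
\]
Since $f_\tau$ is nondecreasing in $\tau$ and $a\ge1/n$, inequality~\eqref{e:gain} yields
\[
G_{n+1}\ge caL-C(aL)^2-C\tau_{n+1}\ge caL/2.
\]
The left side of~\eqref{e:claim} is thus at least $ca^{1/4}(aL)^\theta\ge c(aL)^{2\theta}$, which proves the claim.

We now use L\'evy's conditional Borel--Cantelli lemma: for adapted $Z_n\in[0,1]$, the series $\sum Z_{n+1}$ and $\sum\E_nZ_{n+1}$ almost surely converge or diverge together. By~\eqref{e:claim} and the hypotheses, $\lambda_n<\lambda$ infinitely often. By the same lemma, infinitely many of these $n$ also have $|\xi_{n+1}|\le1$. Along them $W_{n+1}\le d\lambda+o(1)$, by~\eqref{e:step}. So $F_\infty\le d\lambda$ almost surely, for every $\lambda>0$.
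\end{proof}

\subsection{Proof of Theorem~\ref{t:disc}}

\begin{proof}[Proof of the first assertion]
If $q_n\to0$, then $F_\infty=0$ by Lemma~\ref{l:discForced} with $\theta=1$. Otherwise $a_n\ge c$ along a subsequence. Gaussian integration by parts and the identity $\nabla\cdot v=d-W/2\tau$ give
\begin{equation}\label{e:stein}
\E W_{n+1}=2d\tau_{n+1}-a_n^{-1}\,\E[v_{n+1}\cdot\xi_{n+1}].
\end{equation}
By dominated convergence, $v_n\to0$ in $L^2$. So $\E W_{n+1}\to0$ along the subsequence, and $F_\infty=0$ by~\eqref{e:tail} and Fatou's lemma. In both cases $\dist(\hat X_n,\cM)\to0$.

For a $C^2$ manifold distribution, the iterates eventually stay in the tube of Lemma~\ref{l:lyap}(e). Then
\[
\dist(\hat X_{n+1},\cM)\le|\hat X_{n+1}-\hat X_n^*|\le\tilde\beta\dist(\hat X_n,\cM)+C\alpha^{n/2}(1+|\xi_{n+1}|).
\]
Iterating, with $|\xi_n|=O(n)$, gives~\eqref{e:discRate}.
\end{proof}

\begin{proof}[Proof of the second assertion]
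Let $\beta_j^2$ be the sum of $\Lambda(q_n)$ over those $n$ with $\lfloor hn+h\rfloor=j$. Then $(\beta_j)\in\ell^2$ and $\sum q_n<\infty$. Apply Lemma~\ref{l:ridge}(1) and Lemma~\ref{l:trap}(2).
\end{proof}

\subsection{The noiseless scheme}\label{s:noiseless}

\begin{proof}[Proof of Theorem~\ref{t:noiseless}]
Step $j$ is the map $\Phi_j(x)=(1-h)x+h\hat\zeta_{\tau_j}(x)$, with $h=(1-\alpha)/2$. The symmetric part of $\nabla\Phi_j$ is at least $(1-h)I+h\vartheta\Sigma_{\tau_j}/2\tau_j$, so $\Phi_j$ is injective. If a matrix has positive definite symmetric part, its determinant is at least that of its symmetric part (the Ostrowski--Taussky inequality). Hence
\[
\det\nabla\Phi_j(\hat X_j)\ge(1-h)^d(1+cW_j/\tau_j).
\]
By~\eqref{e:G}, $F_j$ is nonincreasing, so the images of a ball $B$ of initial points stay in a fixed bounded set. Changing variables, the integral over $B$ of $\prod_{j<n}\det\nabla\Phi_j(\hat X_j)$ is bounded uniformly in $n$. For almost every initial point this product is therefore $O(n^2)$, and so
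\[
\sum_{j<n}\log(1+cW_j/\tau_j)=O(n).
\]
Call $j$ bad if $W_j>\tilde\beta^{2j}$. Since $\tilde\beta\ge(1+\alpha)/2>\sqrt\alpha$, each large bad $j$ contributes at least $cj$ to this sum. Thus there are $O(\sqrt n)$ bad indices below $n$. At every other index,~\eqref{e:G} gives $F_{j+1}\le\tilde\beta^2F_j+W_j\le\tilde\beta^2F_j+\tilde\beta^{2j}$. Using $F_{j+1}\le F_j$ at the bad ones, we get $F_n\le\tilde\beta^{2n-O(\sqrt n)}(F_0+Cn)$.
\end{proof}

\section{Smooth manifolds: the proof of Theorem~\ref{t:smooth}}\label{s:smooth}

We use the following case of Yomdin's quantitative Sard theorem~\cite{Yom}. If $\Psi$ is a real $C^k$ function on a closed ball in $\R^N$, then for $0<\lambda<1$ the set $\Psi(\{|\nabla\Psi|\le\lambda\})$ can be covered by $C\lambda^{-N/k}$ intervals of length $\lambda$, with $C$ independent of $\lambda$.

\begin{lemma}\label{l:sard}
Let $\rho_0$ be a $C^\infty$ manifold distribution, and let $\eps>0$. For small $\lambda$, the set $\{f_\tau(x):|v_\tau(x)|\le\lambda,\ \tau\le\lambda^4\}$ can be covered by $C_\eps\lambda^{-\eps}$ intervals of length $\lambda$.
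\end{lemma}

\begin{proof}
Take such a pair $(\tau,x)$, and note that $x$ lies in a fixed bounded set. Let $S$ be the set of $y\in\cM$ with $|x-y|^2\le\dist(x,\cM)^2+\lambda^2$. By Lemma~\ref{l:lyap}(b),
\[
\int|x-y|^2\,\pi_{\tau,x}(dy)\le f_\tau(x)\le\dist(x,\cM)^2+C\lambda^3.
\]
Markov's inequality gives $\pi_{\tau,x}(S)\ge1-C\lambda$. So $x$ is within $C\lambda$ of a convex combination $\sum_{i=0}^d\omega_iy_i$ of points of $S$, by Carath\'eodory's theorem.

Consider the smooth function $\Psi=\sum\omega_i|x-y_i|^2$ on $\R^d\times\cM^{d+1}\times\{\sum\omega_i=1\}$. At the point just found, $\Psi=f_\tau(x)+O(\lambda^2)$. Its derivatives in $x$ and $\omega$ are $O(\lambda)$. So are its derivatives in $y_i$, because $|x-\cdot|^2$ has bounded Hessian on $\cM$ and is within $\lambda^2$ of its minimum at $y_i$. All such points lie in a fixed compact set. Apply Yomdin's theorem in finitely many charts, with $k$ large.
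\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:smooth}]
We first show that, in both settings, $\sum G_n^\theta<\infty$ almost surely for every $\theta\in(1/2,1]$. In continuous time $|v|^2\le F$ is almost surely bounded, so $\int e^{u/3}dM$ converges and $M_\infty-M_u=O(e^{-u/3})$. By~\eqref{e:ito}, $F_u=F_\infty+\int_u^\infty D+O(e^{-u/3})$. The discrete counterpart is~\eqref{e:tail}.

Fix a sample path. The intervals $I_n=[F_\infty+\sum_{j>n}G_j,\,F_\infty+\sum_{j\ge n}G_j]$ have lengths $G_n$ and disjoint interiors. Suppose $G_n\le\lambda^2$ and $n\ge C|\log\lambda|$. By~\eqref{e:D} or~\eqref{e:G}, during step $n$ the sampler visits a point where $|v|\le C\lambda$ and $\tau\le\lambda^4$. The value of $f$ there is within $C\lambda$ of $I_n$. Lemma~\ref{l:sard} now gives
\[
\sum_{n:\,G_n\le\lambda^2}G_n\le C\lambda^{1-\eps}+C\lambda^2|\log\lambda|.
\]
So the indices with $\lambda^2/4<G_n\le\lambda^2$ contribute at most $C\lambda^{2\theta-1-\eps}$ to $\sum G_n^\theta$. Take $\eps<2\theta-1$ and sum over dyadic $\lambda$.

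For $p\le p_*-1$, Theorems~\ref{t:cont} and~\ref{t:disc} apply. Let $p_*-1<p<p_*$. In continuous time, Lemma~\ref{l:forced} gives $G_n+G_{n+1}\ge cn^{1-p}$ for large $n$ on $\{F_\infty>0\}$. Taking $\theta=1/(p-1)$ shows that this event is null. In discrete time, use Lemma~\ref{l:discForced} with $\theta=1/p$. The rates follow, since their proofs used only $F_\infty=0$.

If $p>p_*$, then $u\kappa(u-1)=O(u^{-2-2\eps})$, respectively $\Lambda(q_n)=O(n^{-2-2\eps})$, for some $\eps>0$. Apply Lemma~\ref{l:ridge}(2) and Lemma~\ref{l:trap}.
\end{proof}

\section{The smoothed distance: the proof of Lemma~\ref{l:lyap}}\label{s:lyap}

\begin{proof}
Write $\pi=\pi_{\tau,x}$. Integrating $\log(d\pi/d\rho_0)$ against $\pi$ gives $H=f-\int|x-y|^2d\pi=f-|v|^2-W$. The rest of (a) follows by differentiating under the integral.

The first inequalities in (b) are now clear. If $x^*$ is a nearest point of $\cM$, then for every $r>0$,
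\[
f\le(\dist(x,\cM)+r)^2-4\tau\log\rho_0(B(x^*,r)).
\]
So $f_\tau$ decreases to $\dist(\cdot,\cM)^2$ as $\tau\to0$, locally uniformly by Dini's theorem. Since $H\le f-\dist(x,\cM)^2$, also $H\to0$. For a manifold distribution, take $r=\tau$.

For (c), the entries of $2\tau\nabla\Sigma$ are third central moments of $\pi$, and $4\tau^2\partial_\tau\zeta=\operatorname{Cov}_\pi(y,|x-y|^2)$. The oscillation of $|x-y|^2$ over $\cM$ is at most $2\ell(\ell+\dist(x,\cM))$.

For~\eqref{e:two}, write the integral defining $f_{\tau'}(x+w)$ as an integral against $\pi$, and apply Jensen's inequality. This gives $f_{\tau'}(x+w)\le|v+w|^2+W+(\tau'/\tau)H$, as required. For~\eqref{e:gain}, put $Z=w\cdot(y-\zeta)/2\tau$. Expanding the square gives
\[
f_\tau(x+w)=f+2v\cdot w+|w|^2-4\tau\log\int e^Zd\pi.
\]
Since $Z$ has mean zero, $\int e^Zd\pi\ge1$. Hence $2\int e^Zd\pi\ge\int e^{Z_+}d\pi\ge\exp\int Z_+\,d\pi$. Moreover $|Z|\le\ell|w|/2\tau$, so
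\[
\int Z_+\,d\pi=\frac12\int|Z|\,d\pi\ge\frac{\tau}{\ell|w|}\int Z^2d\pi=\frac{w\cdot\Sigma w}{4\tau\ell|w|}.
\]

Part (e) also appears in~\cite{AINR}. In a small tube, $|x-y|^2-|x-x^*|^2$ lies between $\frac12|y-x^*|^2$ and $\frac32|y-x^*|^2$ for all $y\in\cM$. As $\rho_0(B(x^*,r))\asymp r^m$ for $r\le\ell$,
\[
|\zeta_\tau(x)-x^*|\le\frac{\int|y-x^*|e^{-|y-x^*|^2/8\tau}d\rho_0}{\int e^{-3|y-x^*|^2/8\tau}d\rho_0}\le C\sqrt\tau.\qedhere
\]
\end{proof}

\section{Forced dissipation: the proof of Lemma~\ref{l:forced}}\label{s:forced}

The noise makes $|v|^2$ as large as $n\kappa(n)$ at some instant of $[n,n+1]$. We must show that this brief event causes comparable dissipation over a time of order one.

\subsection{Persistence of dissipation}

Exact gradient descent on a concave function never slows down. The next lemma is a substitute for inexact descent on the moving landscape $f_\tau$. It is deterministic, and its idea is that each substantial slowdown uses up a direction in $\R^d$.

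\begin{lemma}\label{l:persist}
For every $C_0\ge1$ there are $r_0,c_0\in(0,1)$, depending only on $C_0$ and $d$, with the following property. Let $x_r$, $0\le r\le r_0$, be a path, let $\bar\tau\le T$, and let $F_r,v_r,H_r$ be the values of $f,v,H$ at $(\bar\tau e^{-r},x_r)$. Let $D$ be integrable with $|v_r|^2+H_r\le C_0D_r$, and put $A(r)=\int_0^rD$. Suppose $A(r_1)\ge Qr_1$ for some $r_1\in(0,r_0)$ and $Q>0$. Suppose also that
\begin{equation}\label{e:hyp}
\tfrac12A(r)\le F_0-F_r\le2A(r),\qquad|x_r-x_0|^2\le C_0rA(r),
\end{equation}
for every $r\in[r_1,r_0]$ with $A(r)\ge c_0Qr$. Then $A(r_0)\ge c_0Qr_0$.
\end{lemma}

\begin{proof}
Fix an integer $k>(1+16C_0)^d$ and $\eps>0$ with $88C_0\sqrt{2\eps}\le1/8$. Put $r_0=1/(8C_0)$ and $c_0=\eps^k/2$, and suppose the conclusion is false. Then $A(r)/r$ crosses the intervals $[\eps^iQ/2,\eps^iQ]$, $1\le i\le k$, downwards and in this order. This function is absolutely continuous, with derivative $(D_r-A(r)/r)/r$. So there are times $r_1<t_1<\dots<t_k<r_0$ with
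\[
Q_i:=A(t_i)/t_i\in[\eps^iQ/2,\eps^iQ],\qquad D_{t_i}\le Q_i.
\]
In particular~\eqref{e:hyp} holds at each $t_i$. Use the subscript $i$ for values at $t_i$, and define
\[
w_i=x_{t_i}-x_0,\qquad\omega_i=\frac{w_i}{t_i\sqrt{Q_i}},\qquad z_i=-\frac{2v_i}{\sqrt{Q_i}}.
\]
Then $|\omega_i|\le\sqrt{C_0}$ and $|z_i|\le2\sqrt{C_0}$.

First apply~\eqref{e:two} from time $t_i$ back to time $0$. This gives $A_i/2\le-2v_i\cdot w_i+|w_i|^2+2t_iH_i$. Dividing by $A_i=t_iQ_i$,
\begin{equation}\label{e:back}
z_i\cdot\omega_i\ge\tfrac38-2H_i/Q_i.
\end{equation}

Next let $i<j$. Since $A_i\le A_j$, we have $t_i/t_j\le Q_j/Q_i\le2\eps$. Hence $1-e^{-(t_j-t_i)}\ge t_j/4$. Applying~\eqref{e:two} from $t_i$ to $t_j$, and using $F_i-F_j\le F_0-F_j\le2A_j$, we obtain
\[
-2v_i\cdot w_j+\tfrac14t_jH_i\le2A_j+2|v_i||w_i|+|w_j-w_i|^2\le8C_0A_j.
\]
Dividing by $t_j\sqrt{Q_iQ_j}$,
\[
z_i\cdot\omega_j+\frac{H_i}{4\sqrt{Q_iQ_j}}\le8C_0\sqrt{2\eps}.
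\]
As $H_i\ge0$, this bounds $z_i\cdot\omega_j$ from above. As $|z_i\cdot\omega_j|\le2C_0$, it also gives $H_i/Q_i\le40C_0\sqrt{2\eps}$. Together with~\eqref{e:back}, these bounds yield
\[
z_i\cdot(\omega_i-\omega_j)\ge\tfrac38-88C_0\sqrt{2\eps}\ge\tfrac14.
\]
Thus the $k$ points $\omega_i$ lie in a ball of radius $\sqrt{C_0}$, at mutual distances at least $1/(8\sqrt{C_0})$. Comparing volumes gives $k\le(1+16C_0)^d$, a contradiction.
\end{proof}

\subsection{Large fluctuations of the noise}

\begin{proof}[Proof of Lemma~\ref{l:forced}]
It suffices to argue on $\{F_\infty>\lambda\}$ for a fixed $\lambda>0$. The constants below are deterministic and may depend on $\lambda$. For $n\in J$ put $b=\sqrt{n\kappa(n)}$, which tends to zero. On $[n,n+2]$ we have $\tau\asymp e^{-n}$.

\textbf{Step 1. A large increment.} Let $V_n=\max_{[n,n+1]}|v_u|$. We show that, for some $c_1>0$, almost surely on $\{F_\infty>\lambda\}$ we have $V_n\ge c_1b$ for all large $n\in J$.

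Put $u_j=n+je^{-n}$. For $0\le j<\lfloor e^n\rfloor$, write $N_{u_{j+1}}-N_{u_j}=\varsigma_j\xi_j$ with $\xi_j$ standard Gaussian. Since $n\in J$, we have $\varsigma_j\sqrt n\asymp be^{-n}$. Let $\bar v_j$ and $\bar\Sigma_j$ be the values of $v$ and $\Sigma$ at $(Te^{-u_{j+1}},X_{u_j})$. Choose measurably a unit top eigenvector $\nu_j$ of $\bar\Sigma_j$ with $\bar v_j\cdot\nu_j\le0$. These quantities are known at time $u_j$.

Given the past, the event $|\xi_j-\sqrt n\,\nu_j|\le1$ has probability at least $e^{-2n/3}$ for large $n$. The probability that it occurs for no $j$ is at most $\exp(-\lfloor e^n\rfloor e^{-2n/3})$, which is summable. So, almost surely, it occurs for some $j$ whenever $n\in J$ is large. For this $j$,
\[
w:=X_{u_{j+1}}-X_{u_j}=\varsigma_j\sqrt n\,\nu_j+O(\varsigma_j+V_ne^{-n}).
\]
We may assume that $V_n/b$ is below a small fixed constant, since otherwise there is nothing to prove. Then $w\cdot\nu_j\ge cbe^{-n}$ and $|w|\le Cbe^{-n}$.

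The path $X$ is bounded, because $F$ is. Hence $H_u\to0$ by Lemma~\ref{l:lyap}(b), and $W_{u_{j+1}}=F_\infty+o(1)$. By~\eqref{e:taylor}, the top eigenvalue of $\bar\Sigma_j$ is at least $\lambda/d$ for large $n$. Using~\eqref{e:taylor} once more,
\[
V_n\ge-v_{u_{j+1}}\cdot\nu_j\ge\Bigl(\frac{\lambda}{2d\tau}-1\Bigr)w\cdot\nu_j-Cb^2\ge cb.
\]

\textbf{Step 2. The noise after that increment.} Let $\sigma$ be the first time in $[n,n+1]$ at which $|v_u|\ge c_1b$, or $n+1$ if there is none. Take $r_0,c_0$ from Lemma~\ref{l:persist}, with $C_0=(1+\gamma_0/\sqrt{1-\delta})^2$. Set
\[
A(r)=\int_\sigma^{\sigma+r}D,\qquad Q=\tfrac14(1-\delta)c_1^2b^2,\qquad r_1=c_2be^{-n},
\]
where the small constant $c_2$ is fixed in Step 3. Over $[\sigma,\sigma+r]$, each coordinate of $N$ has quadratic variation at most $C\kappa(n)e^{-n}r$. By~\eqref{e:D}, that of $M$ is at most $C\kappa(n)e^{-n}A(r)$. By~\eqref{e:exp}, the bounds
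\begin{equation}\label{e:quiet}
|N_{\sigma+r}-N_\sigma|\le\tfrac12\sqrt{c_0Q}\,(r+r_1),\qquad|M_{\sigma+r}-M_\sigma|\le\tfrac14A(r)+\tfrac18c_0Qr_1
\end{equation}
hold for all $r\ge0$, except with probability at most $C\exp(-cb^3/\kappa(n))$. For $n\in J$ we have $b^3/\kappa(n)\ge cn^{(3-p)/2}$. So, almost surely,~\eqref{e:quiet} holds for all large $n\in J$.

By the Cauchy--Schwarz inequality and~\eqref{e:D}, the drift moves $X$ by at most $\gamma_0\sqrt{rA(r)/(1-\delta)}$ during $[\sigma,\sigma+r]$. Also $2d\int_\sigma^{\sigma+r}\kappa\tau\le c_0Qr/8$ for large $n$. These facts,~\eqref{e:ito} and~\eqref{e:quiet} give~\eqref{e:hyp} for $x_r=X_{\sigma+r}$, whenever $r\ge r_1$ and $A(r)\ge c_0Qr$.

\textbf{Step 3. The initial dissipation.} By Step 1, $|v_\sigma|\ge c_1b$. Suppose $A(r_1)<Qr_1$. Then Step 2 gives $|X_{\sigma+r}-X_\sigma|\le Cr_1$ for $r\le r_1$. We have $\dist(X_\sigma,\cM)\le|v_\sigma|+\ell$. Using Lemma~\ref{l:lyap}(a,c), first in time and then in space, we find for $r\le r_1$ that
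\[
|v_{\sigma+r}-v_\sigma|\le Ce^nr_1(1+|v_\sigma|)=Cc_2b(1+|v_\sigma|).
\]
Here $C$ does not depend on $c_2$, so we may fix $c_2$ to make the right side at most $|v_\sigma|/2$. But then $D\ge Q$ on $[\sigma,\sigma+r_1]$, a contradiction. Thus $A(r_1)\ge Qr_1$, and Lemma~\ref{l:persist} gives
\[
G_n+G_{n+1}\ge A(r_0)\ge c_0r_0Q=c\,n\kappa(n).\qedhere
\]
\end{proof}

\section{Construction of ridges: the proof of Lemma~\ref{l:ridge}}\label{s:ridge}

\subsection{From a slow descent to a ridge}

Suppose $g\in C^2(\R^k)$ is supported in $B(0,2)$, and that $|g|$, $|\nabla g|$ and $\|\nabla^2g\|$ are at most $1/10$. Suppose $y(r)\in B(0,2)$ is a $C^1$ curve with $|y'|=(1+o(1))b$, where $b\to0$ and $b'=o(b)$, and that
\begin{equation}\label{e:descent}
\nabla g(w)=-y'(\bar r)+o(b(r))\qquad\text{uniformly for }|w-y(r)|\le2b(r),\ |\bar r-r|\le1.
\end{equation}
Choose a smooth unbounded $\psi$ with $\psi=0$ on $[0,5]$ and $\psi'>0$ on $(5,\infty)$. The regular level set
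\[
\cM=\{(w,z)\in\R^k\times\R:\ z^2=1+2g(w)-\psi(|w|)\}
\]
is a closed hypersurface, as smooth as $g$. We claim that $\chi=(y,0)$ is a ridge with speed $b$ for its uniform distribution.

The squared distance from $\chi$ to $(w,z)\in\cM$ is $1+|y-w|^2+2g(w)$ if $|w|\le5$, and is at least $9$ otherwise. The first expression is uniformly convex in $w$, with minimum in $[4/5,6/5]$. Its minimizer $w^*$ satisfies $y-w^*=\nabla g(w^*)$, so $|y-w^*|\le\frac{10}9|\nabla g(y)|\le2b$ for large $r$. On all of $\cM$, the squared distance exceeds its minimum by at least $c|w-w^*|^2$. Lemma~\ref{l:lyap}(b) therefore gives $\int|w-w^*|^2d\pi_{\tau,\chi}\le C\tau|\log\tau|$. By the symmetry $z\mapsto-z$,
\[
v_\tau(\chi)=(\nabla g(w^*),0)+O\bigl(\sqrt{\tau|\log\tau|}\bigr).
\]
The error is $o(b)$ for $\tau\le Te^{-2r}$, so~\eqref{e:descent} implies~\eqref{e:ridge}.

\begin{proof}[Proof of the second assertion of Lemma~\ref{l:ridge}]
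Let $k=1$, and let $g(w)=w^{2j}$ with $j\ge2$, cut off smoothly in a small neighborhood of $0$. Let $y>0$ be a small solution of $y'=-g'(y)$, and put $b=g'(y)\asymp r^{-1-1/(2j-2)}$. Since $g''(0)=0$, both $b'=o(b)$ and~\eqref{e:descent} hold. Take $j$ large.
\end{proof}

\subsection{A descent with any square-summable speed}

We need two classical results. By Assouad's theorem~\cite{Ass}, there are an integer $k_0$ and a map $\Gamma_0\colon\R\to\R^{k_0}$ with $\Gamma_0(0)=0$ and
\[
|a-\bar a|^{1/2}\le|\Gamma_0(a)-\Gamma_0(\bar a)|\le C|a-\bar a|^{1/2}.
\]
The second is a case of Whitney's extension theorem~\cite{Whi}. Let $E\subset\R^k$ be compact, and suppose $S\colon E\to\R$ and $P\colon E\to\R^k$ satisfy
\begin{equation}\label{e:whitney}
|P(\bar y)-P(y)|=o(|\bar y-y|),\qquad|S(\bar y)-S(y)-P(y)\cdot(\bar y-y)|=o(|\bar y-y|^2),
\end{equation}
uniformly as $|\bar y-y|\to0$. Then some $g\in C^2(\R^k)$ has $g=S$, $\nabla g=P$ and $\nabla^2g=0$ on $E$. We take $k=k_0+2$ and $d_0=k_0+3$.

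\begin{proof}[Proof of the first assertion of Lemma~\ref{l:ridge}]
\textbf{Step 1. The speed.} We may assume $\beta_j>0$. Choose a $C^1$ function $L\ge1$ on $[0,\infty)$ with $L\to\infty$, $0\le L'\le1/10$ and $\int L^3\beta_{\lfloor r\rfloor}^2\,dr<\infty$. Define
\[
\sigma(r)=\int_0^r\frac{d\bar r}{L(\bar r)},\qquad
b(r)^2=\int_0^\infty e^{-|\sigma(r)-\sigma(\bar r)|}L(\bar r)\beta_{\lfloor\bar r\rfloor}^2\,d\bar r.
\]
Then $\sigma\to\infty$, $\beta_{\lfloor r\rfloor}=o(b)$ and $|b'|\le b/2L$. As a function of $\sigma$, $\log L$ is $\frac1{10}$-Lipschitz. Fubini's theorem then gives $\int Lb^2\le C\int L^3\beta_{\lfloor r\rfloor}^2<\infty$. On an interval where $\sigma$ increases by $1$, both $L$ and $b$ vary by bounded factors, and the interval has length comparable to $L$. It follows that $Lb\to0$.

\textbf{Step 2. The curve.} Put $S(r)=\int_r^\infty b^2$, $\tilde S(r)=\int_r^\infty\sqrt L\,b^2$ and $\phi(r)=\int_0^rb$. For a small constant $\eps$, fixed in Step 3, set
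\[
\Gamma(r)=\frac1\eps\int_{\sigma(r)}^{\sigma(r)+\eps}\Gamma_0\bigl(\tilde S(\sigma^{-1}(a))\bigr)\,da.
\]
Over the range of integration, $\tilde S$ varies by at most $C\eps L^{3/2}b^2$. Hence
\begin{equation}\label{e:Gamma}
|\Gamma-\Gamma_0(\tilde S)|\le C\sqrt\eps\,L^{3/4}b,\qquad|\Gamma'|\le C\eps^{-1/2}L^{-1/4}b=o(b).
\end{equation}
Define
\[
y=(\cos\phi,\sin\phi,\Gamma),\qquad P=b\,(\sin\phi,-\cos\phi,0).
\]
Then $y'=-P+o(b)$, $S'=P\cdot y'$ and $|P'|=o(b)$.

\textbf{Step 3. Whitney's conditions.} Let $r\ne\bar r$ and $\Delta=|y(\bar r)-y(r)|$. We claim that, as $\min\{r,\bar r\}\to\infty$, we have $\Delta>0$ and
\begin{equation}\label{e:jets}
|P(\bar r)-P(r)|=o(\Delta),\qquad|S(\bar r)-S(r)-P(r)\cdot(y(\bar r)-y(r))|=o(\Delta^2).
\end{equation}
If $|\sigma(\bar r)-\sigma(r)|\le1$, then $|\phi(\bar r)-\phi(r)|\le CLb\to0$, so $\Delta\ge cb|\bar r-r|$. Both estimates follow from $|P'|=o(b)$, since the second expression is $|\int_r^{\bar r}(P-P(r))\cdot y'|$.

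Otherwise $|\tilde S(\bar r)-\tilde S(r)|\ge cL^{3/2}b^2$, with the right side evaluated at either endpoint and $c$ independent of $\eps$. For $\eps$ small,~\eqref{e:Gamma} and the lower bound for $\Gamma_0$ give $\Delta\ge\frac12|\tilde S(\bar r)-\tilde S(r)|^{1/2}$. Since $L\to\infty$, we get $b(r)+b(\bar r)=o(\Delta)$ and $|S(\bar r)-S(r)|=o(\Delta^2)$. This proves~\eqref{e:jets}.

\textbf{Step 4. Extension.} Let $E_\infty$ be the set of limit points of the sequence $y(n)$. It lies in the unit circle of the first two coordinates, because $\Gamma\to0$. Let $E=E_\infty\cup\{y(n):n\ge n_0\}$ with $n_0$ large. By Step 3 the points $y(n)$ are distinct and $\dist(y(n),E_\infty)\ge\frac12\tilde S(n)^{1/2}$, so each is isolated in $E$.

Assign the data $(S(n),P(n))$ to $y(n)$, and $(0,0)$ to the points of $E_\infty$. The estimates~\eqref{e:jets} pass to limit points. Any fixed $y(n)$ is at positive distance from the rest of $E$, so~\eqref{e:whitney} holds. Let $g$ be the extension. Its Hessian is continuous and vanishes on $E$, so $\nabla g(w)=P(n)+o(b(n))$ whenever $|w-y(n)|\le Cb(n)$. With Step 2, this gives~\eqref{e:descent}.

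Finally, $g$, $\nabla g$ and $\nabla^2g$ vanish on $E_\infty$. Multiply $g$ by a standard cutoff equal to $1$ within distance $\eps'$ of $E_\infty$ and to $0$ beyond distance $3\eps'$. The $C^2$ norm of the product tends to zero with $\eps'$, and~\eqref{e:descent} is unaffected for large $r$. The previous subsection now provides the ridge.
\end{proof}

\section{Trapping the sampler: the proof of Lemma~\ref{l:trap}}\label{s:trap}

Fix $\delta>0$. We use the following observation in both settings. Let $\tau\le Te^{-2r}$, and let $\tilde v$ be an affine field with Lipschitz constant at most $2/\tau$ and $\tilde v(\chi(r))=v_\tau(\chi(r))+o(b(r))$. Put $R=\eps\tau b(r)$. We know that $|\nabla v_\tau|\le C/\tau$ and $|v_\tau(\chi)|=(1+o(1))b$. So, for a small $\eps=\eps(\delta)$ and all large $r$,
\[
|\tilde v-v_\tau|\le\delta|v_\tau|\qquad\text{on }B(\chi(r),2R).
\]
Interpolating with a smooth cutoff gives a $\delta$-accurate field $\hat v_\tau$ that equals $\tilde v$ on $B(\chi(r),R)$ and $v_\tau$ outside $B(\chi(r),2R)$. We use this field after a large deterministic time, and the exact score before it. It suffices to show that, with positive probability, the sampler stays in the balls $B(\chi(r),R)$ from that time on.

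\begin{proof}[Proof of the first assertion]
Take $r=u/2$, $\tau=Te^{-u}$ and
\[
\tilde v(x)=\frac1\gamma\Bigl(\frac{2(x-\chi(r))}\tau-\chi'(r)\Bigr).
\]
This is admissible by~\eqref{e:ridge}, because $\gamma\to1$. As long as $Z_u=X_u-\chi(u/2)$ satisfies $|Z_u|\le R_u$, it solves $dZ=-\tau^{-1}Z\,du+dN$. Equivalently,
\[
d(e^{1/\tau}Z)=dU,\qquad U_u=\int_0^ue^{1/\tau}dN.
\]
Each coordinate of $U_u$ has variance $\int_0^u\kappa\tau^2\,d(e^{2/\tau})$. Splitting the integral at $u-1$ bounds this by $C(e^{1/\tau}+\kappa(u-1)\tau^2e^{2/\tau})$. The iterated logarithm of this bound is $O(u)$. By the law of the iterated logarithm and the hypothesis, almost surely
\[
|U_u|=O\Bigl(\sqrt u\,e^{1/(2\tau)}+\sqrt{u\kappa(u-1)}\,\tau e^{1/\tau}\Bigr)=o(e^{1/\tau}R_u).
\]
The function $e^{1/\tau}R_u$ is eventually increasing. So we can choose the switching time $u_0$ such that, with probability at least $1/2$,
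\[
|U_u-U_{u_0}|\le\tfrac12e^{1/\tau}R_u\qquad\text{for all }u\ge u_0.
\]
This event is independent of $\{|Z_{u_0}|<R_{u_0}/2\}$. The latter has positive probability, since $X_{u_0}$ has the positive density $\rho_{Te^{-u_0}}$. On their intersection, $|Z_u|$ never reaches $R_u$.
\end{proof}

\begin{proof}[Proof of the second assertion]
At step $n$ take $r=hn$, noting that $\tau_n\le Te^{-2hn}$, and set
\[
\tilde v(x)=\frac{x-\chi(hn+h)}{h_n}.
\]
This is admissible by~\eqref{e:ridge}, because $h_n\to h$. If $\hat X_n\in B(\chi(hn),R_n)$, then $\hat X_{n+1}=\chi(hn+h)+\eta_n\xi_{n+1}$. The sampler can therefore leave the balls at this step only if $2a_n|\xi_{n+1}|\ge\eps b(hn+h)$.

This is impossible if $q_n=0$. Otherwise, the hypothesis says that $b(hn+h)^2/a_n^2$ eventually exceeds any fixed multiple of $\log(2+1/q_n)$. The probability of leaving is then at most $Cq_n$. Choose the switching time $n_0$ so large that these probabilities sum to less than $1/2$.

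It remains to check that the law of $\hat X_{n_0}$ has full support. The initial law $\rho_T$ does. A step with $\gamma_n>1$ ends with a Gaussian convolution. An exact step with $\gamma_n=1$ is the continuous map $(1-h)x+h\zeta_{\tau_n}(x)$, which is onto by Brouwer's theorem because $\zeta_{\tau_n}$ is bounded. Both kinds of step preserve full support.
\end{proof}

\end{document}
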